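# STOCHASTIC FISTA WITH MARKOV CHAIN MONTE CARLO: HOW FEW SAMPLES?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inference in models with an intractable likelihood leads to running FISTA with gradients estimated by a Markov chain Monte Carlo (MCMC) sampler whose kernel depends on the current parameter. We determine how many draws per iteration this requires, for convex problems in $\mathbb R^d$ and for admissible monotone step sizes $\gamma_n$, inertial parameters $t_n$ and batch sizes $m_n$. The sampler is geometrically ergodic uniformly in the parameter, satisfies a moment condition, and is $\beta$-Hölder in the parameter, with $0\le\beta<1$. We prove that the objective gap is $O(1/(\gamma_{n+1}t_n^2))$, almost surely and in expectation, when

$$\sum_n t_n\Big(\frac{\gamma_{n+1}}{m_{n+1}}\Big)^{1+\beta}+\sum_n\frac{\gamma_{n+1}^2t_n^2}{m_{n+1}}<\infty .$$

If also $\gamma_{n+1}t_n^2\to\infty$, the iterates converge almost surely. The case $\beta=0$ is the condition of Fort, Risser, Atchadé and Moulines, which gives no vanishing rate for bounded batches. Conversely, if the sum is infinite and the ratios of consecutive terms of $\gamma_n/m_n$ are bounded away from zero, the iterates are almost surely unbounded for some problem in the class. For $t_n=1+n/2$, the first series is redundant exactly when $\beta>1/3$. One draw per iteration then gives the rate $n^{-1/2}$ up to a logarithmic factor.

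***Index Terms***— Stochastic Approximation, controlled Markov chains, Proximal-Gradient algorithms, Nesterov acceleration, Poisson equation.

## 1. INTRODUCTION

We consider the problem

$$\mathrm{argmin}_{\theta\in\Theta}\,\big(f(\theta)+g(\theta)\big) \tag{1}$$

under the following assumptions.

**A1** *The function $g:\mathbb R^d\to[0,+\infty]$ is proper, convex and lower semi-continuous, with domain $\Theta$. There is a closed convex set $\widetilde\Theta\supseteq\{2\theta-\theta':\theta,\theta'\in\Theta\}$ on a neighborhood of which $f$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz on $\widetilde\Theta$. The set $\mathcal L$ of solutions of (1) is not empty.*

**A2** *For $\theta\in\widetilde\Theta$, $\nabla f(\theta)=\int_{\mathsf X}H(\theta,x)\,\pi_\theta(\mathrm dx)$, where $H$ is measurable and $\pi_\theta$ is a probability measure on $\mathsf X$.*

The set $\widetilde\Theta$ contains the extrapolated points at which FISTA [1] evaluates the gradient. We write $F:=f+g-\min_\Theta(f+g)$.

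Fort, Risser, Atchadé and Moulines [2] study FISTA when the integral in A2 is replaced, at iteration $n$, by an average of $m_n$ MCMC draws. Their Theorem 1 gives $F(\theta_{n+1})=O(1/(\gamma_{n+1}t_n^2))$, conditionally on the convergence of a series that involves the trajectory. They verify this hypothesis when $\Theta$ is bounded and

$$\sum_n\frac{\gamma_{n+1}t_n}{m_{n+1}}+\sum_n\frac{\gamma_{n+1}^2t_n^2}{m_{n+1}}<\infty . \tag{2}$$

The first series accounts for the bias of the sampler. It forces the batches to grow, and the case of a constant batch is left aside in [2].

Our main contribution is to replace (2) by

$$\Sigma:=\sum_{n\ge0} t_n\Big(\frac{\gamma_{n+1}}{m_{n+1}}\Big)^{1+\beta}+\sum_{n\ge0}\frac{\gamma_{n+1}^2t_n^2}{m_{n+1}}<\infty , \tag{3}$$

where $\beta\in[0,1[$ is the Hölder exponent of the sampler with respect to $\theta$. For uniformly geometrically ergodic samplers with enough moments, and for monotone design sequences, Theorem 1 shows that (3) is sufficient. It also gives conditions for the convergence of the iterates. Theorem 2 shows that (3) is necessary over this class of problems, under a mild regularity condition on $\gamma_n/m_n$.

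## 2. MCMC APPROXIMATION IN MODELS WITH INTRACTABLE LIKELIHOOD

Let $P_\theta$ be a Markov kernel with invariant distribution $\pi_\theta$, measurable in $\theta$. Let $\mathcal F_n$ be the past of the algorithm after $n$ iterations, and let $\vartheta_n$ be the point where the gradient is needed. Given $\mathcal F_n$, the variables $X_{0,n},\dots,X_{m_{n+1},n}$ form a Markov chain with kernel $P_{\vartheta_n}$, started from $X_{0,n}=Y_n$. Here $Y_0$ is a fixed point of $\mathsf X$ and $Y_{n+1}:=X_{m_{n+1},n}$, so each batch starts where the previous one ended. Set

$$H_{n+1}:=\frac1{m_{n+1}}\sum_{j=1}^{m_{n+1}}H(\vartheta_n,X_{j,n}),\qquad \eta_{n+1}:=H_{n+1}-\nabla f(\vartheta_n). \tag{4}$$

For $W:\mathsf X\to[1,\infty[$, put $|h|_W:=\sup_x\|h(x)\|/W(x)$, and let $\|\cdot\|_W$ be the associated operator norm. Set $\bar H_\theta:=H(\theta,\cdot)-\nabla f(\theta)$.

**A3** *There exist $\beta\in[0,1[$, $p>2(1+\beta)/(1-\beta)$, $\rho\in]0,1[$, $C_0<\infty$ and a measurable function $W\ge1$ such that, for all $\theta,\theta'\in\widetilde\Theta$ and $k\ge0$:*

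*a) $|\bar H_\theta|_W\le C_0$, $\ P_\theta W^p\le\rho W^p+C_0$, and $\|P_\theta^k-\pi_\theta\|_W\le C_0\rho^k$;*

*b) if $\beta>0$, $\ |\bar H_\theta-\bar H_{\theta'}|_W+\|P_\theta-P_{\theta'}\|_W\le C_0\|\theta-\theta'\|^\beta$.*

Part a) is the ergodicity condition on which [2] relies (see [3, H5]). Part b) is a Hölder version of the Lipschitz condition [3, H6(i)], used there for the non-accelerated algorithm. Under a), the Lipschitz condition implies b) for every $\beta<1$.

As an example, take the binary graphical model of [2], with a compact $\Theta$ and a full Gibbs sweep as kernel. The state space is finite, and the transition probabilities are positive and smooth in $\theta$. Hence A3 holds with $W\equiv1$, for every $\beta<1$ and every $p$.

## 3. PERTURBED FISTA

Let $\mathrm{Prox}_{\gamma,g}(y):=\mathrm{argmin}_\theta\{g(\theta)+\|\theta-y\|^2/(2\gamma)\}$. Starting from a fixed $\vartheta_0=\theta_0\in\Theta$, Perturbed FISTA (P-FISTA) iterates

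$$\theta_{n+1}:=\mathrm{Prox}_{\gamma_{n+1},g}(\vartheta_n-\gamma_{n+1}H_{n+1}),\qquad \vartheta_{n+1}:=\theta_{n+1}+\frac{t_n-1}{t_{n+1}}(\theta_{n+1}-\theta_n). \tag{5}$$

**A4** *The deterministic sequence $\gamma_n\in]0,1/L]$ is non-increasing, the deterministic sequence of integers $m_n\ge1$ is non-decreasing, and $t_0=1$. For some $\bar t<\infty$ and all $n\ge1$,*

$$0\le t_n-t_{n-1}\le\bar t,\qquad \tau_n:=\gamma_nt_{n-1}^2-\gamma_{n+1}t_n(t_n-1)\ge0 .$$

The condition on $\tau_n$ is that of [2]. It holds whenever $t_n-t_{n-1}\le1/2$. The monotonicity conditions and the bound $\bar t$ are additional; the polynomial designs discussed in [2] satisfy them. Set

$$a_n:=\gamma_{n+1}t_n,\qquad A_n:=\gamma_{n+1}t_n^2,\qquad \epsilon_n:=\gamma_{n+1}/m_{n+1},$$

$$z_n:=\theta_n+t_n\big(\mathrm{Prox}_{\gamma_{n+1},g}(\vartheta_n-\gamma_{n+1}\nabla f(\vartheta_n))-\theta_n\big).$$

**Theorem 1** *Assume A1 to A4 and (3), and let $\theta_\star\in\mathcal L$.*

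*a) There is a constant $C$, which depends on the design sequences only through $\bar t$ and an upper bound on $\Sigma$, such that*

$$\mathbb E\Big[\sup_n\big\{A_nF(\theta_{n+1})+\|z_n-\theta_\star\|^2+\|\theta_n-\theta_\star\|^2\big\}+\sum_{n\ge1}\tau_nF(\theta_n)\Big]\le C .$$

*b) Almost surely, the series $\sum_na_n\langle z_n-\theta_\star,\eta_{n+1}\rangle$ and $\sum_na_n^2\|\eta_{n+1}\|^2$ converge.*

*c) If $A_n\to\infty$, then $\theta_n$ converges almost surely to a point of $\mathcal L$.*

*d) If $\liminf_n\tau_n/a_n>0$, then $A_nF(\theta_{n+1})\to0$ almost surely. If moreover $\sum_na_n=\infty$, then $\theta_n$ converges almost surely to a point of $\mathcal L$.*

**Theorem 2** *Let $\beta\in[0,1[$. Let the design sequences satisfy A4, $\inf_n\epsilon_{n+1}/\epsilon_n>0$ and $\Sigma=\infty$.*

*a) There is a problem with $d\le2$, satisfying A1 to A3 with this $\beta$ and every $p$, for which $\sup_n\|\theta_n\|=\infty$ almost surely.*

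*b) Suppose that the second series in (3) is finite, and let $s\in]0,1[$. There is a problem satisfying the same assumptions, with $\Theta$ compact and $\mathsf X$ finite, for which*

$$\limsup_n\ m_{n+1}\,\epsilon_n^{-\beta}\,F(\theta_{n+1})^s>0\quad\text{almost surely}.$$

The proofs are in Sections 4 and 5. We first apply these results to the usual inertial sequences.

**Corollary 3** *Assume A1 to A3, and let $t_n=(1+n/2)^{\mathsf d}$ with $\mathsf d\in]0,1]$.*

*a) Finiteness of the second series in (3) implies finiteness of the first, for all $\gamma_n,m_n$ as in A4, if and only if $\beta>1/(1+2\mathsf d)$.*

*b) Let $\mathsf d=1$, $\beta>1/3$, $m_n\equiv m$ and $\gamma_n=L^{-1}n^{-3/2}\ln^{-\mathsf b}(e+n)$ with $\mathsf b>1/2$. Almost surely, $\theta_n$ converges to a point of $\mathcal L$ and $F(\theta_n)=o(n^{-1/2}\ln^{\mathsf b}n)$.*

*c) Let $\mathsf d=1$. Run $N$ iterations with batch size $m$ and step size $\gamma=\min\{L^{-1},\ m^{1/2}N^{-3/2},\ mN^{-2/(1+\beta)}\}$. Then, with $C$ independent of $m$ and $N$,*

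$$\mathbb E[F(\theta_N)]\le C\Big(\frac1{N^2}+\frac1{\sqrt{mN}}+\frac1{m\,N^{2\beta/(1+\beta)}}\Big).$$

*Proof.* a) By Hölder's inequality and $m_n\ge1$,

$$\sum_nt_n\epsilon_n^{1+\beta}\le\Big(\sum_n\frac{a_n^2}{m_{n+1}}\Big)^{(1+\beta)/2}\Big(\sum_nt_n^{-2\beta/(1-\beta)}\Big)^{(1-\beta)/2}.$$

The last factor is finite when $\beta>1/(1+2\mathsf d)$. Otherwise, take $m_n=1$ and $\gamma_n=L^{-1}n^{-\mathsf d-1/2}\ln^{-1/(1+\beta)}(e+n)$. The second series in (3) is then finite and the first is infinite.

b) Condition (3) holds by a). Since $\tau_n\ge(\gamma_n-\gamma_{n+1})t_{n-1}^2$, we have $\liminf_n\tau_n/a_n\ge3/4$. Apply Theorem 1c) and d).

c) The terms $n<N$ contribute at most $2$ to $\Sigma$. Extend the design beyond $N$ with the same $\gamma$ and with batches so large that $\Sigma\le3$. Theorem 1a) gives $\mathbb E[F(\theta_N)]\le C/(\gamma t_{N-1}^2)$. ∎

**Comparison with [2].** For $\beta=0$, condition (3) is (2). Theorem 2 thus shows that (2) cannot be weakened under ergodicity alone. For $\beta>0$, Theorem 1b) verifies the hypothesis of [2, Theorem 1] under a weaker condition, and $\Theta$ need not be bounded.

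Since $A_n\le\sum_{k\le n}a_k$, condition (2) with bounded batches forces $A_n$ to be bounded, so it gives no vanishing rate. Under (3), one draw per iteration can suffice.

More generally, let $t_n=1+n/2$, $\gamma_n\asymp n^{-\mathsf a}$ with $0\le\mathsf a<2$, and $m_n\asymp n^{\mathsf c}$ with $\mathsf c\geq0$. The rate $n^{\mathsf a-2}$ holds when

$$\mathsf c>\max\{3-2\mathsf a,\ 2/(1+\beta)-\mathsf a\},$$

whereas (2) requires $\mathsf c>\max\{3-2\mathsf a,\,2-\mathsf a\}$. If $3-2\mathsf a<\mathsf c<2/(1+\beta)-\mathsf a$, then Theorem 2b), with $s$ close to $1$, gives a problem on which this rate fails.

The slower sequences $t_n=(1+n/2)^{\mathsf d}$, $\mathsf d<1$, are explored numerically in [2]. They satisfy $\liminf_n\tau_n/a_n\ge1$, so Theorem 1d) covers them.

For $\beta\ge1/3$, the last term in Corollary 3c) is dominated by the second. The bound then has the order $N^{-2}+(mN)^{-1/2}$ that is optimal for independent unbiased samples [4]. The order of the total number of draws is the same as in [2], up to logarithms. The gain is that it is reached with any fixed batch size.

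**Other related work.** Convergence of perturbed FISTA for general inertial sequences is studied in [5, 6]. Salzo [7] proves convergence of the iterates in Hilbert spaces, for summable deterministic errors or for unbiased stochastic gradients. The accelerated methods of [8, 9] allow Markovian noise, from a chain that does not depend on the iterates. Parameter-dependent chains are treated without Nesterov acceleration in [3, 10], and through a modified, multilevel estimator in [11]. For $t_n=m_n=1$, condition (3) reduces to $\sum_n\gamma_n^{1+\beta}<\infty$, which is classical in Stochastic Approximation [12, 13]. We know of no earlier result for FISTA in which a parameter-dependent kernel produces a non-vanishing bias.

**Method.** The classical argument [12, 3] uses one Poisson equation and leaves a remainder of order $\|\vartheta_{n+1}-\vartheta_n\|^\beta$, the *velocity* to the power $\beta$. With inertia, this is too large to give (3). We add a second corrector, computed along the path that the algorithm would follow by inertia alone. It replaces the velocity by the *acceleration*, up to terms of higher order.

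Several ingredients are borrowed. Iterated correctors belong to the perturbed test function method [14]. The cancellation in Step 2 of Section 4.3 is the one behind Young's integral [15]. The interior point argument in Lemma 4c) comes from the theory of reflected equations [16]. Parts c) and d) of Theorem 1 follow the arguments of [17, 18] and [19, 20] respectively.

## 4. PROOF OF THEOREM 1

### 4.1. Preliminaries

The constant $C$ may change from line to line, with the dependence stated in Theorem 1a). Put $[v]:=\min(1,\|v\|)$ and

$$b_n:=t_n\epsilon_n,\qquad \mu_n:=t_n\epsilon_n^{1+\beta},\qquad \sigma_n:=a_n^2/m_{n+1},\qquad e_n:=a_n\eta_{n+1}.$$

Then $\Sigma=\sum_n(\mu_n+\sigma_n)$ and $b_n^2\le\sigma_n$. In particular $\epsilon_n\le C/t_n$. By A4, $t_n\le Ct_{n-1}$ and $\sum_n1/t_n=\infty$. Moreover,

$$(b_{n+1}-b_n)_+\le b_{n+1}\frac{t_{n+1}-t_n}{t_{n+1}},\qquad \sum_n\Big(\frac{t_{n+1}-t_n}{t_{n+1}}\Big)^2\le\bar t\sum_n\Big(\frac1{t_n}-\frac1{t_{n+1}}\Big)\le\bar t .$$

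The Cauchy–Schwarz inequality and $b_n\ge0$ give $\sum_n|b_{n+1}-b_n|\le C$.

*Exponents.* If $\beta>0$, the condition on $p$ allows us to fix $\lambda\in]1/2,(1+\beta)/2[$, close to $(1+\beta)/2$, such that

$$\frac\beta\lambda\le1-\frac2p,\qquad \chi:=\frac{\lambda\beta}{2\lambda-1}\in[\beta,1[,\qquad \kappa:=1+\beta-2\lambda\in]0,1[. \tag{6}$$

If $\beta=0$, set $\chi=0$ and $\kappa=1$.

*The Poisson equation.* Let $Q_{\theta,k}:=P_\theta^k-\pi_\theta$. By A3a), $\sup_\theta\pi_\theta(W)\le C$. Since $P_\theta-P_{\theta'}$ annihilates constants, telescoping gives

$$Q_{\theta,k}-Q_{\theta',k}=\sum_{j<k}Q_{\theta,j}(P_\theta-P_{\theta'})Q_{\theta',k-1-j}-\sum_{j\ge k}\pi_\theta(P_\theta-P_{\theta'})Q_{\theta',j}.$$

After increasing $\rho<1$, we therefore have, for all $k\ge0$,

$$\|Q_{\theta,k}\|_W\le C\rho^k,\qquad \|Q_{\theta,k}-Q_{\theta',k}\|_W\le C\rho^k[\theta-\theta']^\beta . \tag{7}$$

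The case $k=0$ bounds $\pi_\theta-\pi_{\theta'}$. The function $h_\theta:=\sum_{k\ge1}Q_{\theta,k}\bar H_\theta$ satisfies $P_\theta(\bar H_\theta+h_\theta)=h_\theta$, $\pi_\theta h_\theta=0$, and

$$|h_\theta|_W\le C,\qquad |h_\theta-h_{\theta'}|_W\le C[\theta-\theta']^\beta . \tag{8}$$

We extend $\theta\mapsto h_\theta$ to $\mathbb R^d$ by projecting on $\widetilde\Theta$. This preserves (8).

The drift condition gives $\mathbb E[W^p(X_{j,n})|\mathcal F_n]\le CW^p(Y_n)$ and $\sup_{j,n}\mathbb E[W^p(X_{j,n})]\le C$. We have

$$m_{n+1}\eta_{n+1}=S_n+h_{\vartheta_n}(Y_n)-h_{\vartheta_n}(Y_{n+1}), \tag{9}$$

where

$$S_n:=\sum_{j=1}^{m_{n+1}}\big\{(\bar H_{\vartheta_n}+h_{\vartheta_n})(X_{j,n})-h_{\vartheta_n}(X_{j-1,n})\big\}$$

is a sum of martingale increments. Hence $\mathbb E[S_n|\mathcal F_n]=0$, $\mathbb E\|S_n\|^2\le Cm_{n+1}$, and $\mathbb E\|e_n\|^2\le C\sigma_n$.

Finally, set

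$$W_n:=W(Y_n)+W(Y_{n+1})+\|\eta_{n+1}\|,\qquad Z^p:=1+\sum_n(\mu_n+\sigma_n+|b_{n+1}-b_n|)W_n^p .$$

Then $\mathbb E[Z^p]\le C$. By Hölder's inequality,

$$\sum_n(\mu_n+\sigma_n+|b_{n+1}-b_n|)\,W_n^k\le CZ^k\qquad(1\le k\le p). \tag{10}$$

### 4.2. Pathwise estimates

Set $\Delta_n:=\theta_{n+1}-\theta_n$, $u_0:=\theta_0$, $u_{n+1}:=\theta_n+t_n\Delta_n$ and $q_n:=u_{n+1}-u_n$. By convention, $\Delta_{-1}=0$ and $A_{-1}=\tau_0=0$. Then $\tau_n=A_{n-1}-A_n+a_n$, and

$$\vartheta_n=\Big(1-\frac1{t_n}\Big)\theta_n+\frac{u_n}{t_n},\qquad \theta_{n+1}=\Big(1-\frac1{t_n}\Big)\theta_n+\frac{u_{n+1}}{t_n}. \tag{11}$$

Write $\gamma=\gamma_{n+1}$ and let $x\in\Theta$. We have $\gamma^{-1}(\vartheta_n-\theta_{n+1})-H_{n+1}\in\partial g(\theta_{n+1})$, and

$$f(\theta_{n+1})-f(x)\le\langle\nabla f(\vartheta_n),\theta_{n+1}-x\rangle+\tfrac L2\|\theta_{n+1}-\vartheta_n\|^2 .$$

Together these give the usual inequality

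$$\gamma\big(F(\theta_{n+1})-F(x)\big)\le\tfrac12\|\vartheta_n-x\|^2-\tfrac12\|\theta_{n+1}-x\|^2-\tfrac{1-\gamma L}2\|\theta_{n+1}-\vartheta_n\|^2-\gamma\langle\eta_{n+1},\theta_{n+1}-x\rangle .$$

Take $x=(1-1/t_n)\theta_n+y/t_n$ with $y\in\Theta$, multiply by $t_n^2$, and use the convexity of $F$:

$$\begin{aligned}&A_nF(\theta_{n+1})+\tfrac12\|u_{n+1}-y\|^2+\tfrac{1-\gamma_{n+1}L}2\|q_n\|^2\\&\qquad\le(A_n-a_n)F(\theta_n)+a_nF(y)+\tfrac12\|u_n-y\|^2-\langle e_n,u_{n+1}-y\rangle .\end{aligned} \tag{12}$$

Let $s_n\ge0$ be the difference between the two sides of (12) at $y=\theta_\star$. Define

$$E_n:=A_{n-1}F(\theta_n)+\tfrac12\|u_n-\theta_\star\|^2,\qquad K_n:=A_{n-1}F(\theta_n)+\tfrac12\|u_n-\theta_n\|^2,$$

$$I_N:=\sum_{n<N}\langle e_n,u_{n+1}-\theta_\star\rangle,\qquad J_N:=\sum_{n<N}t_n^{-\kappa}\langle e_n,u_{n+1}-\theta_n\rangle .$$

The choices $y=\theta_\star$ and $y=\theta_n$ in (12) give, respectively,

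$$E_N+\sum_{n<N}\Big(\tau_nF(\theta_n)+\tfrac{1-\gamma_{n+1}L}2\|q_n\|^2+s_n\Big)=E_0-I_N, \tag{13}$$

$$K_{n+1}+\tfrac{t_n}2\|\Delta_n\|^2\le K_n+(A_n-A_{n-1})F(\theta_n)-\langle e_n,u_{n+1}-\theta_n\rangle . \tag{14}$$

The point $z_n$ is the value of $u_{n+1}$ when $\eta_{n+1}$ is replaced by $0$. By (12) and the non-expansiveness of the proximal map,

$$\tfrac12\|z_n-\theta_\star\|^2\le E_n,\qquad \|u_{n+1}-z_n\|\le\|e_n\| . \tag{15}$$

All further estimates are expressed through

$$M_N:=Z^p+E_0+\max_{n\le N}\big(|I_n|+|J_n|\big)\ge1 .$$

**Lemma 4** *For every $N\ge1$:*

*a) The left side of (13) is at most $M_N$. For $n\le N$, $E_n\le M_N$, and $u_n,z_n,\theta_n$ lie within $\sqrt{2M_N}$ of $\theta_\star$.*

*b) $\sum_{n<N}t_n^{1-\kappa}\|\Delta_n\|^2\le CM_N$.*

*c) For any non-increasing sequence $\omega_n\ge0$, possibly random,*

$$\sum_{n<N}\omega_n\|q_n\|\le C\omega_0M_N+C\sum_{n<N}\omega_na_n(1+\|\eta_{n+1}\|).$$

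*Proof.* a) This follows from (13) and (15), since by (11) $\theta_n$ is a convex combination of $u_0,\dots,u_n$.

b) For $n\ge1$,

$$A_n-A_{n-1}\le\gamma_n(t_n^2-t_{n-1}^2)\le CA_{n-1}(t_n-t_{n-1})/t_n .$$

Multiply (14) by the non-increasing weight $t_n^{-\kappa}$ and sum. Since $K_0=0$ and $K_n\ge0$,

$$\tfrac12\sum_{n<N}t_n^{1-\kappa}\|\Delta_n\|^2\le\gamma_1F(\theta_0)+CM_N\sum_{n\ge1}\frac{t_n-t_{n-1}}{t_n^{1+\kappa}}+|J_N| .$$

The series on the right is at most $1/\kappa$.

c) For general $y$, the difference between the two sides of (12) equals $s_n+a_nF(y)+\langle q_n+e_n,y-\theta_\star\rangle$. This quantity is therefore non-negative.

Fix $\theta_\circ$ in the relative interior of $\Theta$, and $r_\circ>0$ such that $F$ is bounded on the closed ball of radius $r_\circ$ around $\theta_\circ$ in the affine hull of $\Theta$. The vector $q_n$ is parallel to this hull. Taking $y=\theta_\circ-r_\circ q_n/\|q_n\|$ gives

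$$r_\circ\|q_n\|\le\langle q_n,\theta_\circ-\theta_\star\rangle+s_n+C(a_n+\|e_n\|),$$

which also holds when $q_n=0$. Multiply by $\omega_n$ and sum. By Abel summation, the first terms contribute at most $C\omega_0\max_{n\le N}\|u_n-u_0\|$. Conclude with a). ∎

### 4.3. Decomposition of the Monte Carlo error

**Proposition 5** *One can write $e_n=\xi_n+R_n-R_{n+1}+r_n$, where $\xi_n$ is $\mathcal F_{n+1}$-measurable,*

$$\mathbb E[\xi_n|\mathcal F_n]=0,\qquad \mathbb E\|\xi_n\|^2\le C\sigma_n,\qquad \|R_n\|\le Cb_nW_n,$$

*and, almost surely for every $N$,*

$$\sum_{n<N}\|r_n\|\le C\big(ZM_N^{1/2-1/p}+M_N^{\chi/2}\big). \tag{16}$$

*Proof.* If $\beta=0$, take $R_n=0$ and $r_n=\mathbb E[e_n|\mathcal F_n]$. By (9), $\|r_n\|\le C\mu_nW_n$, and (10) concludes.

Assume now $\beta>0$. Write $m=m_{n+1}$ and

$$v_n:=\|\Delta_n\|+\|\Delta_{n-1}\|,\qquad V_n:=v_n/\epsilon_n^\lambda,\qquad \delta_n:=[q_n/(t_nm)].$$

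By (5), $\|\vartheta_{n+1}-\vartheta_n\|\le2v_n$. Since $\mu_nV_n^2=t_n\epsilon_n^\kappa v_n^2\le Ct_n^{1-\kappa}v_n^2$, Lemma 4b) gives

$$\sum_{n<N}\mu_nV_n^2\le CM_N . \tag{17}$$

Rewrite (9) as

$$m\,\eta_{n+1}=S_n+h_{\vartheta_n}(Y_n)-h_{\vartheta_{n+1}}(Y_{n+1})+T_n+\Lambda_n, \tag{18}$$

where

$$T_n:=Q_{\vartheta_n,0}(h_{\vartheta_{n+1}}-h_{\vartheta_n})(Y_{n+1}),\qquad \Lambda_n:=\pi_{\vartheta_n}h_{\vartheta_{n+1}} .$$

Here and below, kernels act on the variable $x$, with all parameters frozen.

*Step 1: the term $T_n$.* We first measure the influence of the current batch. For $0\le j\le m$, let $\vartheta^{(j)}$ be the value of $\vartheta_{n+1}$ when $\eta_{n+1}$ is replaced by $m^{-1}\sum_{i=1}^j\bar H_{\vartheta_n}(X_{i,n})$. By non-expansiveness,

$$\|\vartheta^{(j)}-\vartheta^{(j-1)}\|\le C\epsilon_nW(X_{j,n}),\qquad \|\vartheta^{(0)}-\vartheta_{n+1}\|\le2\gamma_{n+1}\|\eta_{n+1}\| .$$

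Put $T^{(j)}:=Q_{\vartheta_n,m-j}(h_{\vartheta^{(j)}}-h_{\vartheta_n})(X_{j,n})$, so that $T^{(m)}=T_n$. If $\vartheta^{(j)}$ is replaced by $\vartheta^{(j-1)}$ in $T^{(j)}$, the conditional expectation of the result, given $\mathcal F_n$ and $X_{1,n},\dots,X_{j-1,n}$, is $T^{(j-1)}$. By (7) and (8), this replacement costs at most $C\rho^{m-j}\epsilon_n^\beta W^{1+\beta}(X_{j,n})$. Summing over $j$,

$$\big\|\mathbb E[T_n|\mathcal F_n]-T^{(0)}\big\|\le C\epsilon_n^\beta W^{1+\beta}(Y_n). \tag{19}$$

Next, for $j\ge n$, define the $\mathcal F_n$-measurable forecasts

$$\vartheta_{n,j}:=u_n+c_{n,j}(\theta_n-u_n),\qquad c_{n,j}:=\prod_{i=n}^j\Big(1-\frac1{t_i}\Big).$$

These are the values that $\vartheta_j$ would take if $u$ stayed equal to $u_n$. By (11), $\vartheta_{n,n}=\vartheta_n$, and $\vartheta_{n+1,j}-\vartheta_{n,j}=(1-c_{n,j})q_n$ for $j>n$. Also $u_n-\theta_n=(t_{n-1}-1)\Delta_{n-1}$. Therefore

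$$\|\vartheta_{n,j+1}-\vartheta_{n,j}\|\le\|\Delta_{n-1}\|,\qquad \|\vartheta_{n+1,j}-\vartheta_{n,j}\|\le(j-n+1)\frac{\|q_n\|}{t_n}. \tag{20}$$

Let $D_{n,j}:=h_{\vartheta_{n,j+1}}-h_{\vartheta_{n,j}}$ and $k(n,j):=m_{n+1}+\dots+m_{j+1}$. The second corrector and its one-step version are

$$\Gamma_n:=\sum_{j\ge n}Q_{\vartheta_n,k(n,j)}D_{n,j}(Y_n),\qquad \Gamma_n':=\sum_{j>n}Q_{\vartheta_n,k(n+1,j)}D_{n,j}(Y_{n+1}).$$

They are bounded in norm by $CW(Y_n)$ and $CW(Y_{n+1})$ respectively. The Markov property gives

$$\mathbb E[\Gamma_n'|\mathcal F_n]=\Gamma_n-Q_{\vartheta_n,m}D_{n,n}(Y_n).$$

Set $S_n':=T_n+\Gamma_n'-\mathbb E[T_n+\Gamma_n'|\mathcal F_n]$. Then $\mathbb E\|S_n'\|^2\le C$, and

$$T_n=S_n'+\Gamma_n-\Gamma_{n+1}+\varrho_n,$$

where

$$\varrho_n:=\big(\mathbb E[T_n|\mathcal F_n]-T^{(0)}\big)+\big(T^{(0)}-Q_{\vartheta_n,m}D_{n,n}(Y_n)\big)+\big(\Gamma_{n+1}-\Gamma_n'\big).$$

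The first bracket is bounded by (19). The second equals $Q_{\vartheta_n,m}(h_{\vartheta^{(0)}}-h_{\vartheta_{n,n+1}})(Y_n)$. By (20) with $j=n+1$, its norm is at most

$$C\rho^m\big(\gamma_{n+1}^\beta\|\eta_{n+1}\|^\beta+[q_n/t_n]^\beta\big)W(Y_n).$$

With $k=k(n+1,j)$, the third bracket is

$$\sum_{j>n}\Big\{(Q_{\vartheta_{n+1},k}-Q_{\vartheta_n,k})D_{n+1,j}+Q_{\vartheta_n,k}(D_{n+1,j}-D_{n,j})\Big\}(Y_{n+1}).$$

Since the batch sizes are non-decreasing, $k\ge m+j-n-1$. By (7), (8) and (20), the norm of this sum is at most

$$C\big([v_n]^{2\beta}+\rho^m[q_n/t_n]^\beta\big)W(Y_{n+1}).$$

Now $\rho^mm^\beta\le C$. Also $[v_n]^{2\beta}\le v_n^{\beta/\lambda}=\epsilon_n^\beta V_n^{\beta/\lambda}$, because $\lambda>1/2$. Altogether,

$$\|\varrho_n\|\le C\big(\epsilon_n^\beta W_n^{1+\beta}+\epsilon_n^\beta V_n^{\beta/\lambda}W_n+\delta_n^\beta W_n\big). \tag{21}$$

*Step 2: the term $\Lambda_n$.* For $\ell>0$, let $h_\theta^\ell:=\int h_{\theta+\ell y}\,\varphi(y)\,\mathrm dy$, where $\varphi$ is the standard Gaussian density on $\mathbb R^d$. By (8), $|h_\theta^\ell|_W\le C$ and $|h_\theta^\ell-h_\theta|_W\le C\ell^\beta$.

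The derivatives of $h^\ell_\theta$ in $\theta$ and in $\ell$ have $W$-norm at most $C\ell^{\beta-1}$. Indeed, the corresponding derivatives of the Gaussian kernel integrate to zero, so $h_\theta$ can be subtracted under the integral. Since $\chi\in[\beta,1]$, it follows that

$$|h_\theta^\ell-h_{\theta'}^\ell|_W\le C\min\big\{\|\theta-\theta'\|^\beta,\ \ell^{\beta-1}\|\theta-\theta'\|\big\}\le C\ell^{\beta-\chi}\|\theta-\theta'\|^\chi,$$

$$|h_\theta^\ell-h_\theta^{\ell'}|_W\le C\,|\ell^\beta-\ell'^\beta| .$$

Take $\ell_n:=\epsilon_n^{1-\lambda}$, which is non-increasing, and $\Psi_n:=\pi_{\vartheta_n}h^{\ell_n}_{\vartheta_n}$, which is bounded. Since $\pi_{\vartheta_{n+1}}h_{\vartheta_{n+1}}=0$, we have $\Lambda_n=\Psi_n-\Psi_{n+1}+\varrho_n'$ with

$$\varrho_n':=(\pi_{\vartheta_n}-\pi_{\vartheta_{n+1}})\big(h_{\vartheta_{n+1}}-h^{\ell_n}_{\vartheta_{n+1}}\big)+\pi_{\vartheta_n}\big(h^{\ell_n}_{\vartheta_{n+1}}-h^{\ell_n}_{\vartheta_n}\big)+\pi_{\vartheta_{n+1}}\big(h^{\ell_{n+1}}_{\vartheta_{n+1}}-h^{\ell_n}_{\vartheta_{n+1}}\big).$$

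We have $v_n^\beta\ell_n^\beta=\epsilon_n^\beta V_n^\beta$. By the definition of $\chi$, also $\ell_n^{\beta-\chi}v_n^\chi=\epsilon_n^\beta V_n^\chi$. Thus

$$\|\varrho_n'\|\le C\big(\epsilon_n^\beta V_n^\beta+\epsilon_n^\beta V_n^\chi+\ell_n^\beta-\ell_{n+1}^\beta\big). \tag{22}$$

*Step 3: summation.* Let $U_n:=h_{\vartheta_n}(Y_n)+\Gamma_n+\Psi_n$, so that $\|U_n\|\le CW(Y_n)$. Multiplying (18) by $b_n$ gives the announced decomposition, with

$$\xi_n:=b_n(S_n+S_n'),\qquad R_n:=b_nU_n,\qquad r_n:=b_n(\varrho_n+\varrho_n')+(b_{n+1}-b_n)U_{n+1}.$$

The bounds on $\xi_n$ and $R_n$ follow, since $b_n^2m_{n+1}=\sigma_n$.

It remains to prove (16). All sums below run over $n<N$. Recall that $b_n\epsilon_n^\beta=\mu_n$. By (10), the last term of $r_n$ contributes at most $CZ$. By (17), (22) and Hölder's inequality,

$$\sum b_n\|\varrho_n'\|\le CM_N^{\chi/2}.$$

Since $Z^p\le M_N$ and $p>2(1+\beta)$, the first term of (21) contributes at most

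$$CZ^{1+\beta}\le CZM_N^{1/2-1/p}. \tag{23}$$

By (6), (10) and (17), the second term contributes at most

$$C\sum\mu_nV_n^{\beta/\lambda}W_n\le CZM_N^{\beta/(2\lambda)}\le CZM_N^{1/2-1/p}.$$

The third term contributes $C\sum\mu_n(\delta_n/\epsilon_n)^\beta W_n$. Put $\bar\omega:=Z/M_N$, and apply Lemma 4c) with $\omega_n=\min(\bar\omega,\epsilon_n^\beta)/m_{n+1}$. This gives

$$\sum t_n\min(\bar\omega,\epsilon_n^\beta)\,\delta_n\le C\bar\omega M_N+C\sum\mu_n(1+\|\eta_{n+1}\|)\le CZ . \tag{24}$$

Consider first the indices with $\epsilon_n^\beta\ge\bar\omega$. On these, (24) and $\delta_n\le1$ yield

$$\sum\mu_n(\delta_n/\epsilon_n)^{1+\beta}\le\sum t_n\delta_n\le CM_N .$$

By Hölder's inequality and (10), they contribute at most $CZM_N^{\beta/(1+\beta)}$. The condition on $p$ gives $\beta/(1+\beta)<1/2-1/p$.

On the remaining indices, (24) reads $\sum\mu_n\delta_n/\epsilon_n\le CZ$. Since $1/(1-\beta)\le p$, Hölder's inequality and (10) bound their contribution by $CZ^{1+\beta}$. Then (23) applies, and (16) is proved. ∎

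### 4.4. Conclusion

Let $y_n$ be either $u_{n+1}-\theta_\star$ or $t_n^{-\kappa}(u_{n+1}-\theta_n)$. Let $\hat y_n$ be the same expression with $z_n$ in place of $u_{n+1}$. It is $\mathcal F_n$-measurable, and $\|y_n-\hat y_n\|\le\|e_n\|$ by (15). For $1\le k\le N$, Proposition 5 and summation by parts give

$$\begin{aligned}\sum_{n<k}\langle e_n,y_n\rangle={}&\sum_{n<k}\langle\xi_n,\hat y_n\rangle+\sum_{n<k}\langle\xi_n,y_n-\hat y_n\rangle+\sum_{n<k}\langle r_n,y_n\rangle\\&+\langle R_0,y_0\rangle-\langle R_k,y_{k-1}\rangle+\sum_{1\le n<k}\langle R_n,y_n-y_{n-1}\rangle .\end{aligned} \tag{25}$$

For $n<N$, Lemma 4a) gives $\|y_n\|+\|\hat y_n\|\le CM_N^{1/2}$ and, if $n\ge1$,

$$\|y_n-y_{n-1}\|\le\|q_n\|+\|\Delta_{n-1}\|+CM_N^{1/2}(t_{n-1}^{-\kappa}-t_n^{-\kappa}).$$

By (10), $\sum_n\|R_n\|^2\le CZ^2$. By Lemma 4, $\sum_{n<N}\|\Delta_n\|^2\le CM_N$, and the sum of $\|q_n\|^2$ over the indices $n<N$ with $\gamma_{n+1}L\le1/2$ is at most $4M_N$.

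For the other indices, $b_n=\sigma_n/a_n\le2L\sigma_n$, so that $\|R_n\|\|q_n\|\le C\sigma_nW_nM_N^{1/2}$. Hence the absolute values of the terms on the second line of (25) add up to at most $CZM_N^{1/2}$.

Let $G_N$ be the sum, over the two choices of $y_n$, of $\max_{k\le N}|\sum_{n<k}\langle\xi_n,\hat y_n\rangle|$. From (25) and (16),

$$M_N\le Z^p+E_0+G_N+2\sum_n\|\xi_n\|\|e_n\|+C\big(ZM_N^{1-1/p}+M_N^{(1+\chi)/2}\big).$$

Since $\chi<1$, Young's inequality yields

$$M_N\le C\Big(Z^p+G_N+\sum_n\|\xi_n\|\|e_n\|\Big). \tag{26}$$

Davis's inequality [21] states that the expected maximum of the absolute value of a martingale started at zero is at most a universal constant times the expected square root of its quadratic variation. Therefore

$$\mathbb E[G_N]\le C\,\mathbb E\Big[M_N^{1/2}\Big(\sum_n\|\xi_n\|^2\Big)^{1/2}\Big]\le C\,(\mathbb E[M_N])^{1/2}.$$

The iterates are Lipschitz functions of finitely many square integrable errors, so $\mathbb E[M_N]<\infty$. Taking expectations in (26) gives $\mathbb E[M_N]\le C+C(\mathbb E[M_N])^{1/2}$. By monotone convergence, $\mathbb E[\sup_NM_N]\le C$. With Lemma 4a), this proves part a).

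*Part b).* In (25), the martingale is now bounded in $L^1$, the other series converge absolutely, and $R_k\to0$. So the left side converges almost surely. The same estimates apply to $y_n=u_{n+1}-\theta_n$ and to constant $y_n$. Thus, almost surely,

$$I_N,\qquad \sum_{n<N}\langle e_n,u_{n+1}-\theta_n\rangle,\qquad \sum_{n<N}e_n\qquad\text{converge}. \tag{27}$$

Also $\sum_n\|e_n\|^2<\infty$ almost surely, since its expectation is finite. Part b) follows from (15).

We now work on the event where these properties hold. By (27), $I_N$ converges when $\theta_\star$ is replaced by any $\theta'\in\mathcal L$. By (13) applied at $\theta'$,

$$A_{n-1}F(\theta_n)+\tfrac12\|u_n-\theta'\|^2\quad\text{converges for every }\theta'\in\mathcal L . \tag{28}$$

*Part c).* The sequence $\theta_n$ is bounded and $F(\theta_n)\to0$, so its cluster points lie in $\mathcal L$. Let $\theta',\theta''$ be two of them. Subtracting the corresponding sequences (28) shows that $\langle u_n,\theta'-\theta''\rangle$ converges. By (11) and $\sum_n1/t_n=\infty$, so does $\langle\theta_n,\theta'-\theta''\rangle$. Its limit equals both $\langle\theta',\theta'-\theta''\rangle$ and $\langle\theta'',\theta'-\theta''\rangle$, whence $\theta'=\theta''$.

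*Part d).* By a), $\sum_n(\tau_n+a_n)F(\theta_n)<\infty$. Since $A_n-A_{n-1}\le a_n$, (14) and (27) show that $K_n$ converges and that $\sum_nt_n\|\Delta_n\|^2<\infty$. For $n\geq1$,

$$K_n/t_n\le(\tau_n+a_n)F(\theta_n)+t_{n-1}\|\Delta_{n-1}\|^2,$$

which is summable. As $\sum_n1/t_n=\infty$, we get $K_n\to0$. Hence $A_{n-1}F(\theta_n)\to0$ and $u_n-\theta_n\to0$. By (28), $\|\theta_n-\theta'\|$ converges for every $\theta'\in\mathcal L$.

If $\sum_na_n=\infty$, then $\liminf_nF(\theta_n)=0$. Some cluster point therefore lies in $\mathcal L$, and the whole sequence converges to it. ∎

## 5. BEYOND THE CONDITION: PROOF OF THEOREM 2

We keep the notation of Section 4. In all the examples, $f=0$ and $\theta_0=0$.

### 5.1. The second series diverges

Take $d=1$, $g=0$, $H(\theta,x)=x$, and independent standard Gaussian draws. A3 holds with $W(x)=1+|x|$. Here $q_n=-e_n$, and (11) gives

$$\theta_{n+1}=-\sum_{k\le n}(1-c_{k,n})\,e_k .$$

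The $e_k$ are independent centered Gaussian variables with variances $\sigma_k$, and $c_{k,n}\to0$ as $n\to\infty$. By Fatou's lemma, the variance of the Gaussian variable $\theta_n$ tends to infinity. Hence $\mathbb P(\sup_n|\theta_n|\le R)=0$ for every $R$.

### 5.2. Only the first series diverges

Assume $\sum_n\sigma_n<\infty$ and $\sum_n\mu_n=\infty$. Then $\epsilon_n\to0$. We take $d=2$ and $g(\theta)=g_1(\theta^{(1)})+g_2(\theta^{(2)})$. The first coordinate will record the last state of the chain. The kernel will read this record and produce a bias in the second coordinate.

*The sampler.* Let $\psi(y):=0$ for $y\le0$ and $\psi(y):=\min(1,y)^\beta$ for $y>0$. On $\mathsf X=\{0,1\}^3$, the kernel $P_\theta$ moves $(x^1,x^2,x^3)$ to $(B,x^1,B')$. Here $B$ and $B'$ are independent Bernoulli variables with parameters $1/2$ and $\psi(\theta^{(1)})$. Set

$$H(\theta,x):=(x^1-x^2)\,(-1,\,x^3).$$

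Under $\pi_\theta$, the three bits are independent and the first two are fair, so $H$ has mean zero. Moreover $P_\theta^2(x,\cdot)=\pi_\theta$. Thus A2 and A3 hold with $W\equiv1$.

Take $Y_0=(0,0,0)$, and let $\phi_n$ be the first bit of $Y_n$. The $\phi_n$, $n\ge1$, are independent fair bits. With $\psi_n:=\psi(\vartheta_n^{(1)})$, the sum (4) telescopes to

$$H_{n+1}=\frac{\phi_{n+1}-\phi_n}{m_{n+1}}\,(-1,\,\psi_n)+(0,\zeta_{n+1}), \tag{29}$$

where $\mathbb E[\zeta_{n+1}|\mathcal F_n]=0$ and $\mathbb E[\zeta_{n+1}^2]\le1/m_{n+1}$.

*The first coordinate.* Let $c:=\frac14(\inf_n\epsilon_{n+1}/\epsilon_n)^2$ and $\epsilon_{-1}:=\epsilon_0$. Define

$$g_1(y):=(1-c)\int_0^y\sup\{1/m_{k+1}:c\,\epsilon_k\le r\}\,\mathrm dr\qquad\text{for }y\in[0,c\,\epsilon_0],$$

and $g_1:=+\infty$ elsewhere. The integrand is non-decreasing in $r$. It is at most $1/m_{n+1}$ for $r<c\epsilon_n$, and at least $1/m_{n+1}$ for $r\ge c\epsilon_n$. So $g_1$ is convex and $(1-c)/m_{n+1}\in\partial g_1(c\epsilon_n)$.

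Consequently $\Pi_n:=\mathrm{Prox}_{\gamma_{n+1},g_1}$ is non-decreasing and $1$-Lipschitz, vanishes on $]-\infty,0]$, and satisfies $\Pi_n(\epsilon_n)=c\epsilon_n$. With $y_n:=\vartheta_n^{(1)}-\epsilon_n\phi_n$, (29) gives

$$\theta_{n+1}^{(1)}=\Pi_n(y_n+\epsilon_n\phi_{n+1}).$$

We claim that, for all $n$,

$$y_n\le\theta_n^{(1)}\qquad\text{and}\qquad y_n\le c\,\epsilon_{n-1}(1-\phi_n). \tag{30}$$

This holds for $n=0$. Assume it at rank $n$.

- If $\phi_{n+1}=0$, then $\theta_{n+1}^{(1)}\le(y_n)_+\le\theta_n^{(1)}$, so $y_{n+1}\le\theta_{n+1}^{(1)}$. Since $y_n\le c\epsilon_{n-1}\le\epsilon_n$, we also have $\theta_{n+1}^{(1)}\le c\epsilon_n$.
- If $\phi_{n+1}=1$, then $\theta_{n+1}^{(1)}\le c\epsilon_n+(y_n)_+\le2c\epsilon_{n-1}$. Hence $\vartheta_{n+1}^{(1)}\le4c\epsilon_{n-1}\le\epsilon_{n+1}$, and $y_{n+1}\le0$.

This proves (30).

For $n\ge4$, let $\mathcal B_n$ be the event $\{(\phi_{n-3},\phi_{n-2},\phi_{n-1})=(1,0,0)\}$. On $\mathcal B_n$, (30) gives $\theta_{n-2}^{(1)}=\theta_{n-1}^{(1)}=0$. Therefore $y_{n-1}=0$ and $\theta_n^{(1)}=c\epsilon_{n-1}\phi_n$ on this event.

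Let $\psi_n^0$ and $\psi_n^1$ be the values of $\psi_n$ for $\phi_n=0$ and $\phi_n=1$. They are functions of $\phi_1,\dots,\phi_{n-1}$. By monotonicity, $\psi_n^1\ge\psi_n^0$ always. Hence, for $n$ large,

$$\psi_n^1-\psi_n^0\ge(c\epsilon_n)^\beta\,\mathbb 1_{\mathcal B_n}. \tag{31}$$

*The second coordinate.* Use the identity

$$\psi_n(\phi_n-\phi_{n+1})=\tfrac14(\psi_n^1-\psi_n^0)+\tfrac12(\psi_n^1+\psi_n^0)(\phi_n-\tfrac12)-\psi_n(\phi_{n+1}-\tfrac12).$$

The last two terms, multiplied by $b_n$, are the increments of two martingales bounded in $L^2$. The series $\sum_na_n\zeta_{n+1}$ is also such a martingale.

The series $\sum_n\mu_n(\mathbb 1_{\mathcal B_n}-1/8)$ converges almost surely. Indeed, its terms are independent and centered along each residue class modulo $3$, and $\sum_n\mu_n^2<\infty$. From (29) and (31) we obtain, almost surely,

$$-\sum_{n<N}a_nH_{n+1}^{(2)}\ge\frac{c^\beta}{32}\sum_{n<N}\mu_n-O(1). \tag{32}$$

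For part a), take $g_2=0$. The left side of (32) is then $u_N^{(2)}$, which tends to $+\infty$. By (11) and $\sum_n1/t_n=\infty$, $\theta_n^{(2)}\to+\infty$ as well.

For part b), take $g_2(y):=(1-s)|y|^{1/(1-s)}$ on $[-1,1]$, and $g_2:=+\infty$ elsewhere. Then $F=g$, and $|g_2'|=(g_2/(1-s))^s$ on $]-1,1[$. Consider the event where $F(\theta_{n+1})^s=o(\epsilon_n^\beta/m_{n+1})$. On this event $\theta_n^{(2)}\to0$, so for $n$ large

$$u_{n+1}^{(2)}-u_n^{(2)}=-a_nH_{n+1}^{(2)}-a_ng_2'(\theta_{n+1}^{(2)})=-a_nH_{n+1}^{(2)}+o(\mu_n).$$

By (32), $u_n^{(2)}\to+\infty$ almost surely on this event, and so does $\theta_n^{(2)}$. This contradicts $|\theta_n^{(2)}|\le1$. The event therefore has probability zero. ∎
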